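# Tele-Fun: In Local Federated Unlearning, Approximation Is Worth One Extra Client

Claude

*Autonomous unpublished manuscript*

***Abstract*—Appro-Fun deletes data from a federated model by adding a correction that the requesting client computes from its own records. This paper asks how accurate a model can be if it must support such a local correction, when training is otherwise unrestricted. We answer the question for smooth, strongly convex, Hessian-Lipschitz losses, identically distributed records, and every profile of client sizes, in any dimension that is at least logarithmic in the sample size. For exact unlearning, the optimal risk is an explicit function of the profile, up to absolute constants. For (ϵ, δ)-approximate unlearning, it is the same function of the profile with one fictitious client added, up to logarithmic factors. With $N$ records in dimension $d$, and requests confined to units of $m$ records, that client has $\min\{N,\epsilon^2N^2/(md)\}$ records. The algorithm that attains these rates, Tele-Fun, can be polynomially more accurate than both private training and every exact local scheme.**

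***Index Terms*—federated learning, machine unlearning, differential privacy, minimax risk**

## I. Introduction

A user who withdraws data from a service expects its influence to leave the trained model as well. In a federated system retraining is particularly expensive, because it involves clients who did not ask for anything. It is therefore attractive to let the requesting client repair the model alone.

Appro-Fun, proposed by Xiong, Li, and Cai [1], has this form. Client $j$ takes a Newton step from its local minimizer $w_j$ to a point $\bar w_j^u$, and the server releases

$$w+\frac{|\mathcal D_j|}{|\mathcal D|}(\bar w_j^u-w_j)+\text{noise}. \tag{1}$$

The correction depends on no other client's data. We call such an update *local*.

Locality restricts the model being corrected. Any effect that a record has through its interaction with other clients' records is invisible to its owner, so that effect must be absent or hidden. A mean of local minimizers has no such interactions, but it is biased. A differentially private model hides them, but it is noisy. Which accuracy is possible when the training algorithm is free, and how much of it is due to the tolerance $(\epsilon,\delta)$?

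The contributions of this paper are the following.

- We define a rate $\mathcal R(\mathbf n)$ for each profile $\mathbf n$ of client sizes, and give an exact local scheme with risk $O(\mathcal R(\mathbf n))$ in every dimension.
- We give an approximate scheme with risk $\tilde O(\mathcal R(\mathbf n\oplus\nu))$, where $\mathbf n\oplus\nu$ has one more client, of an explicit size $\nu$. The scheme applies differential privacy only to the bias of the exact scheme.
- We prove that every local scheme has risk $\Omega(\mathcal R(\mathbf n\oplus\nu))$ on some loss. This holds even with centralized training and unlimited computation and storage.
- We derive a polynomial separation between approximate and exact local unlearning, and show that unequal client sizes can improve the optimal risk from a constant to $O(1/N)$.

Sections II and III cover related works and preliminaries. Section IV presents the algorithm and the theorems, Section V works out special cases, and Section VI concludes. The theorems are proved in the Appendix.

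## II. Related Works

Exact unlearning reproduces the distribution of retraining. Sharding [2] achieves it by retraining one component, and additive sufficient statistics achieve it for federated ridge regression [3]. Averaging local minimizers also gives an exact local scheme. With $n$ records per client, Zhang, Duchi, and Wainwright [4] bound its risk by $O(1/N+(\log d)/n^2)$, and they reduce the second term when the third derivative is Lipschitz. Weighted averaging with an additional server sample is analyzed in [5], and one-shot protocols with a bit budget in [6]. These works restrict training to one round, whereas our lower bound restricts only the deletion step.

Approximate unlearning requires indistinguishability from retraining. The Newton methods of [7], [8] use the global Hessian at the global model, so they are not local. Huang and Canonne [9] show that unlearning without side information is governed by differential privacy. When the retained data are available, Regehr, Kamath, and Lowy [10] show that exact retraining is already optimal for $\epsilon\lesssim d$. Other limits caused by partial information appear in [11], [12]. We know of no earlier determination of the optimal risk for updates of the form (1).

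Several of our tools are borrowed. Telescoping differences of empirical minimizers come from multilevel Monte Carlo [13], [14]. Clipping at the scale on which a user's data concentrate comes from [15], and shrinking the clipping radius from [16]. The lower bound uses score-based fingerprinting [17], [18] and signed bumps on a packing, a device from the estimation of smooth functionals [19]. The new steps are a bias estimator with small worst-case sensitivity, and a nested family of bumps that turns fingerprinting into a lower bound at all client sizes simultaneously.

## III. Preliminary

Client $k\in\{1,\dots,K\}$ holds a list $\mathcal D_k$ of $n_k$ records. Together these form $\mathcal D$, which has $N\ge2$ records. For a nonempty collection $B$ of records, $L_B$ is the mean of the losses $l(\cdot,z)$ over $z\in B$, and $w_B$ is its minimizer. In accuracy statements the records are i.i.d. from an unknown distribution $P$, and $w^*$ minimizes $L=\mathbb E_P\,l(\cdot,z)$.

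We use the assumptions of [1] in a normalized form. Each $l(\cdot,z)$ is twice differentiable on $\mathbb R^d$ and satisfies the following.

1) **(Strong Convexity and Smoothness)** $\frac12I\preceq\nabla^2l(w,z)\preceq2I$.

2) **(Bounded Gradient)** $\|\nabla l(0,z)\|\le2$.

3) **(Hessian-Lipschitz)** $\|\nabla^2l(w,z)-\nabla^2l(w',z)\|\le M\|w-w'\|$, where $M\ge1$.

All minimizers then lie in the ball of radius 4, on which $l$ is 10-Lipschitz. The excess loss $L(w)-L(w^*)$ is within constant factors of $\|w-w^*\|^2$. The letter $C$ denotes absolute constants, and $\mathrm{Var}\,X=\mathbb E\|X-\mathbb EX\|^2$. **Sums over $t$ always run over powers of two.**

For a profile $\mathbf n=(n_1,\dots,n_K)$ with largest entry $n_{\max}$, let $q(\mathbf n)$ be the largest power of two not exceeding $\min\{M^2,n_{\max}\}$. Define

$$N_t=\sum_{k:\,n_k\ge t}n_k,\qquad \mathcal R(\mathbf n)=\sum_{t\ge q(\mathbf n)}\frac{q(\mathbf n)}{t\,(t+N_t)}. \tag{2}$$

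For real $\nu\ge0$, the profile $\mathbf n\oplus\nu$ has one additional entry equal to $\nu$.

Each client's list is partitioned into *units*, such as the accounts of individual users. Unit $u$ has $m_u$ records. A *request* $\mathcal U$ names at most $\lceil m_u/2\rceil$ positions in one unit $u$. Singleton units describe single-record deletion. One unit per client allows a client to delete any half of its data. The profile and the partition are public hyperparameters, and retraining may use them.

## IV. Local Federated Unlearning

Write $X\approx_{\epsilon,\delta}X'$ if $\Pr[X\in S]\le e^\epsilon\Pr[X'\in S]+\delta$ for all measurable $S$, and the same holds with $X$ and $X'$ exchanged.

**Definition 1. Local $(\epsilon,\delta)$-Unlearning.** *A local scheme consists of an arbitrary learner $w=\mathscr A(\mathcal D,\omega)$ and, for each request $\mathcal U$ from a client $j$, an update*

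$$\tilde w_{\mathcal U}=w+\Delta_{\mathcal U}(\mathcal D_j,\omega)+\Gamma_{\mathcal U}(\mathcal D\setminus\mathcal U,\omega) \tag{3}$$

*such that $\tilde w_{\mathcal U}\approx_{\epsilon,\delta}\mathscr A(\mathcal D\setminus\mathcal U)$ for every dataset. Here $\omega$ collects all random coins and is independent of the data. With $\tilde w_\emptyset=w$, the risk of the scheme is $\sup_P\max_{\mathcal U}\mathbb E\|\tilde w_{\mathcal U}-w^*\|^2$.*

The certificate is that of [1], and Eq. (1) is a special case of Eq. (3). The term $\Gamma$ permits noise, renormalized weights, and any other computation on the retained data.

The size of the fictitious client is defined by a minimum over sets $V$ of units:

$$\sqrt\nu=\min_V\Big\{\frac{\epsilon}{\sqrt d}\sum_{u\in V}\sqrt{m_u}+\Big(\sum_{u\notin V}m_u\Big)^{1/2}\Big\}. \tag{4}$$

If $\epsilon=0$, then $\nu=0$. If every unit has $m$ records, the expression is concave in $|V|$, and so $\nu=\min\{N,\epsilon^2N^2/(md)\}$.

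### A. Telescoped Local Models

For each power of two $t$, client $k$ cuts the start of its list into $\lfloor n_k/t\rfloor$ consecutive *blocks* of size $t$. Let $K_t$ be the total number of these blocks, so that $tK_t\ge N_t/2$. For a block $B$ with halves $B_1,B_2$, put $y_B=w_B-\frac12(w_{B_1}+w_{B_2})$. For powers of two $q\le T\le n_{\max}$, define

$$\mathrm{Tel}_{q,T}=\frac1{K_q}\sum_{|B|=q}w_B+\sum_{q<t\le T}\frac1{K_t}\sum_{|B|=t}y_B. \tag{5}$$

Small clients reduce the variance of this estimate, and larger clients cancel their bias.

> **Algorithm 1** Telescoped Federated Unlearning (Tele-Fun)
>
> **Input:** levels $q\le T$ and an offset $\hat b$ computed during training
>
> 1. **Each client** uploads, for every $t$, its number of blocks and its sums of $w_B$ and $y_B$.
> 2. **The server** stores the totals and releases $\mathrm{Tel}_{q,T}+\hat b$.
> 3. On a request, **client $j$** deletes $\mathcal U$, recomputes its upload, and sends the difference.
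> 4. **The server** updates the totals and releases $\mathrm{Tel}_{q,T}+\hat b$ with the same $\hat b$.

The server stores $O(1+\log n_{\max})$ vectors, and a deletion takes one message of that size.

**Lemma 1.** *Let $B$ consist of $t$ i.i.d. records. Put $H=\nabla^2L(w^*)$, $x_B=-H^{-1}\nabla L_B(w^*)$, and $r_B=w_B-w^*-x_B$. Then $\mathbb E\|w_B-w^*\|^2\le C/t$ and $\mathbb E\|r_B\|^2\le CM^2/t^2$.*

*Proof.* Strong convexity gives $\|w_B-w\|\le2\|\nabla L_B(w)\|$ for every $w$. Taking $w=w^*$ proves the first claim. Taking $w=w^*+x_B$ gives

$$\|r_B\|\le2\|(\nabla^2L_B(w^*)-H)x_B\|+M\|x_B\|^2 .$$

Write $\nabla^2L_B(w^*)-H=\frac1t\sum_iA_i$ and $x_B=\frac1t\sum_iv_i$, where $A_i$ and $v_i$ are bounded centered functions of record $i$. Both $\mathbb E\|\sum_{i,j}A_iv_j\|^2$ and $\mathbb E\|\sum_iv_i\|^4$ expand over quadruples of indices. A term vanishes if some index occurs exactly once. At most $3t^2$ bounded terms remain, which proves the second claim. □

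Let $b_t=w^*-\mathbb Ew_B$ for $|B|=t$. By Lemma 1, $\|b_t\|^2\le C\min\{1/t,M^2/t^2\}$.

**Lemma 2.** *Suppose that $T=q$ or $M^2\le2q$. Then*

$$\mathbb E\,\mathrm{Tel}_{q,T}=w^*-b_T,\qquad\|b_T\|^2\le\frac{Cq}{T^2},\qquad\mathrm{Var}\,\mathrm{Tel}_{q,T}\le C\sum_{q\le t\le T}\frac q{tN_t}.$$

*Proof.* The expectations telescope, and the bound on $b_T$ follows from the line above.

Let $X_t$ be the level-$t$ average in Eq. (5), and put $\bar N_t=tK_t$. The linear terms $x_B$ cancel in $y_B$. By Lemma 1, each block variable averaged in $X_t$ has variance at most $Cq/t^2$, including when $t=q$. Hence $\mathrm{Var}\,X_t\le Cq/(t\bar N_t)$.

For $t<t'$, only $\bar N_{t'}/t$ blocks of size $t$ lie inside blocks of size $t'$. The others are independent of $X_{t'}$. Cauchy–Schwarz gives

$$|\mathbb E\langle X_t-\mathbb EX_t,X_{t'}-\mathbb EX_{t'}\rangle|\le C\Big(\frac{q\bar N_{t'}}{t\bar N_t^2}\cdot\frac q{t'\bar N_{t'}}\Big)^{1/2}=\frac{Cq}{t\bar N_t}\sqrt{\frac t{t'}} .$$

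The sum over $t'$ is geometric, which proves the variance bound. □

In its *exact mode*, Tele-Fun uses $\hat b=0$, $q=q(\mathbf n)$, and the largest power of two $T\le n_{\max}$, where $\mathbf n$ is the current profile.

**Theorem 1.** *The exact mode is a local $(0,0)$-scheme with risk at most $C\mathcal R(\mathbf n)$. After any sequence of deletions that leaves some record, the server's state equals the state produced by retraining.*

The proof is in Appendix A.

### B. Private Bias Estimation

With a tolerance $(\epsilon,\delta)$, we stop the telescope at a level $T$ that is still well populated and let $\hat b$ be a private estimate of $b_T$. This offset is never unlearned, so it may use blocks assembled from several clients. The bias is a second-order quantity. Its estimate needs only about $M/\sqrt T$ times the noise required for a private estimate of $w^*$.

**Theorem 2.** *Let $0<\epsilon\le1$ and $0<\delta\le N^{-2}$. For every profile, partition into units, and loss satisfying Assumptions 1–3, there is a local $(\epsilon,\delta)$-scheme with risk at most*

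$$C\ln^{12}(dN/\delta)\,\mathcal R(\mathbf n\oplus\nu). \tag{6}$$

Appendix B gives the construction and the proof. The exponent of the logarithm is not optimized.

### C. Optimality

**Theorem 3.** *Let $0\le\epsilon\le1$, $0\le\delta\le N^{-2}$, $M\ge1$, and $d\ge100\ln N$. For every profile and partition into units, there is a loss satisfying Assumptions 1–3 on which every local $(\epsilon,\delta)$-scheme has risk at least*

$$\mathcal R(\mathbf n\oplus\nu)/C. \tag{7}$$

*The scheme may depend on the loss.*

The proof is in Appendix C. In the hard instance, the response of $w^*$ to the data has one component for each scale $t$. A client with fewer than $t$ records cannot detect the sign of that component, and therefore cannot correct for it. Each component must be learned from larger clients or within the tolerance of the certificate.

## V. Case Studies

### A. Equal Clients

Let $M=1$, let every client hold $n$ records, and let every unit hold $m$ records. The terms $t\le n$ in $\mathcal R(\mathbf n\oplus\nu)$ sum to order $1/N$, and the remaining terms sum to order $1/(n(n+\nu))$. In the range of Theorems 2 and 3, the optimal risk is therefore

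$$\tilde\Theta\Big(\frac1N+\min\Big\{\frac1{n^2},\ \frac{m\,d}{n\,\epsilon^2N^2}\Big\}\Big). \tag{8}$$

The corresponding rate for user-level private estimation is $1/N+md/(\epsilon^2N^2)$ [15]. Local corrections thus divide the privacy term by the client size $n$. Table I shows a setting in which this recovers the centralized rate.

TABLE I: Worst-case squared error, up to logarithms, for $n=m=N^{1/3}$, $d=N$, $\epsilon=1$, $\delta=N^{-2}$

| Method | Error |
|---|---|
| Noise prescribed by Eq. (24) of [1] for $n/2$ deletions | $N^{-1/3}$ |
| Best exact local scheme (Theorems 1 and 3) | $N^{-2/3}$ |
| Client-level private training [15] | $N^{-2/3}$ |
| Tele-Fun with a private offset (Theorem 2) | $N^{-1}$ |

Theorem 3 also bears on the analysis in [1]. The proofs there treat the federated model as a weighted mean of local minimizers, whereas the stated learner is gradient descent on the pooled loss. The pooled minimizer has error $O(1/N)$ by Lemma 1. When $\mathcal R(\mathbf n\oplus\nu)\gg1/N$, no choice of local correction and noise can certify it for all losses while preserving that accuracy.

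### B. Unequal Clients

Let $M=1$ and $n_k=\lceil(K/k)^{2/3}\rceil$. Then $N\asymp K$, and $N_t\asymp N/\sqrt t$ for $t\le K^{2/3}$. Eq. (2) gives $\mathcal R(\mathbf n)\asymp1/N$, so exact local unlearning costs only a constant factor in risk. If the same records are spread evenly over the same clients, the optimal risk of exact local unlearning is $\Theta(1)$.

### C. The Hessian-Lipschitz Assumption

If $M^2\ge\max\{n_{\max},\nu\}$, Eq. (2) gives $\mathcal R(\mathbf n\oplus\nu)\asymp1/(n_{\max}+\nu)$. Without a useful bound on $M$, no local scheme improves on the better of two simple options, up to logarithms: training on the largest client alone, and private training.

## VI. Conclusion & Further Work

We determined the optimal risk of local unlearning for every profile of client sizes, up to constants in the exact case and up to logarithms in the approximate case. The tolerance $(\epsilon,\delta)$ has the same value as one additional client of size $\nu$.

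The results have three limits. The accuracy guarantees assume a common distribution and requests chosen independently of the data, although the certificates hold for every dataset. The approximate certificate covers one unit, and it degrades by group privacy when several units delete. The lower bound does not cover corrections evaluated at the global model, such as those of [7], [8], which can be more accurate. Closing the logarithmic gap and allowing different client distributions are natural next steps.

## APPENDIX

### A. Proof of Theorem 1

**Lemma 3.** *(i) If a request changes $\mathbf n$ to $\mathbf n'$, then $\mathcal R(\mathbf n')\le12\mathcal R(\mathbf n)$.*

*(ii) If $\lambda$ is a power of two and $\nu'\le\nu\le\lambda\max\{\nu',n_{\max}\}$, then $\mathcal R(\mathbf n\oplus\nu')\le3\lambda^2\mathcal R(\mathbf n\oplus\nu)$.*

*Proof.* Consider two profiles with $n'_{\max}\le n_{\max}$ and $N_{\lambda t}\le3\lambda N'_t$ for all $t$. Their base levels satisfy $q'\le q$. They also satisfy $q\le\lambda q'$: if $q\ge\lambda$, then $N_q>0$ forces $N'_{q/\lambda}>0$. Moreover,

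$$\lambda t(\lambda t+N_{\lambda t})\le3\lambda^2t(t+N'_t).$$

Taking reciprocals and summing over $t\ge q'$ gives $\mathcal R(\mathbf n')\le3\lambda^2\mathcal R(\mathbf n)$.

For (i), take $\lambda=2$. A client with at least $2t$ records retains at least $t$ records and at least a third of its data. For (ii), the entry $\nu$ counts at level $\lambda t$ only if $t\le\max\{\nu',n_{\max}\}$. In that case the largest entry of $\mathbf n\oplus\nu'$ counts at level $t$, and it is at least $\nu/\lambda$. □

The server's totals are deterministic functions of the current lists, so deletion is exact. For given sizes, Eq. (5) is a sum of one term per client. The change in client $j$'s term is $\Delta$, and the change in the other terms is $\Gamma$. Hence the scheme is local.

If $T>q$, then $2q\le n_{\max}$, so $M^2<2q$. Lemma 2 therefore applies in all cases. Since $t\le N_t$ for $t\le T$, the variance is at most $C\mathcal R(\mathbf n)$. The term $t=2T$ of Eq. (2) equals $q/(4T^2)$, which controls the squared bias. After a request the retained records are still i.i.d., and Lemma 3(i) completes the proof. □

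### B. Proof of Theorem 2

Put $\Lambda=\ln(dN/\delta)$. We use two standard facts.

- An adaptive sequence of $I$ Gaussian mechanisms is $(\epsilon,\delta)$-differentially private if each has standard deviation at least $C\sqrt{I\ln(1/\delta)}/\epsilon$ times its $\ell_2$-sensitivity [20].
- The mean of $k$ independent centered vectors or symmetric matrices of dimension $d$ and norm at most $C$ has norm at most $C\sqrt{\ln(2d/\beta)/k}$ with probability at least $1-\beta$ [21].

We run $O(\ln N)$ Gaussian mechanisms, each with standard deviation $C\Lambda/\epsilon$ times its sensitivity. Sensitivity refers to replacing one unit. Let $\mathrm{clip}_r$ denote radial shrinking to norm at most $r$. This map is 2-Lipschitz in any normed space.

*Step 1: Selecting units.* For each power of two $s$, let $J_s$ count the units with $s\le m_u<2s$. Placing each size class wholly inside or outside $V$ in Eq. (4) gives

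$$\sqrt\nu\le\sum_s\sqrt{2s\min\{J_s,\epsilon^2J_s^2/d\}}.$$

Thus some $s$, with $J=J_s$, satisfies

$$\nu_0:=s\min\{J,\epsilon^2J^2/d\}\ge\nu/(C\Lambda^2).$$

Also $\nu_0\le\nu$, since Eq. (4) is monotone in the unit sizes. By Lemma 3(ii), it suffices to achieve risk $C\Lambda^8\mathcal R_0$, where $\mathcal R_0=\mathcal R(\mathbf n\oplus\nu_0)$.

Let $C_0$ be a sufficiently large constant. If $\nu_0\le C_0\Lambda^4n_{\max}$, the exact mode suffices, by Theorem 1 and Lemma 3(ii) with $\nu'=0$. Assume from now on that

$$\nu_0>C_0\Lambda^4n_{\max}. \tag{9}$$

Keep the first $s$ records of each of the $J$ selected units, and let $L_u$ be their mean loss. In retraining, a unit with fewer than $s$ records is padded with a fixed record.

Given a power of two $T$ with $s\le T\le n_{\max}$, arrange these trimmed units into $Q=\lfloor Js/(2T)\rfloor\ge Js/(4T)$ disjoint pairs $(B,B')$ of blocks. Each block consists of $T/s$ units and may span several clients.

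Take $a=C\sqrt\Lambda$. Except with probability $N^{-2}/2$,

$$\|\nabla L_S(w^*)\|\le a/\sqrt{|S|},\qquad\|\nabla^2L_S(w^*)-H\|\le a/\sqrt{|S|} \tag{10}$$

hold whenever $S$ is a trimmed unit, one of these blocks, or the union of all trimmed units.

*Step 2: A private anchor.* Let $\Pi$ be the projection onto the ball of radius 4. Starting from $v_0=0$, run $I=\lceil10\ln N\rceil$ steps

$$v_{i+1}=\Pi\Big(v_i-\frac12\Big[\frac1J\sum_u\mathrm{clip}_{c_i}\nabla L_u(v_i)+Z_i\Big]\Big),$$

where $Z_i$ is Gaussian noise for sensitivity $2c_i/J$. Except with probability $N^{-2}/2$, all steps have $\|Z_i\|\le\gamma c_i$, where $\gamma=C\Lambda^{3/2}\sqrt{s/\nu_0}$. By Eq. (9), $\gamma\le1/16$. Let $\mathcal E$ be the event that these bounds and Eq. (10) hold.

Choose the deterministic radii

$$r_0=4,\qquad c_i=2r_i+a/\sqrt s,\qquad r_{i+1}=\tfrac34r_i+\tfrac12\big(a/\sqrt{Js}+\gamma c_i\big).$$

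A gradient step of size $1/2$ is a $3/4$-contraction. By induction, on $\mathcal E$ no gradient is clipped and $\|v_i-w^*\|\le r_i$. Since $r_{i+1}\le\frac{13}{16}r_i+C\Lambda^2/\sqrt{\nu_0}$, the point $v=v_I$ satisfies

$$\|v-w^*\|\le C\Lambda^2/\sqrt{\nu_0}\le1/\sqrt{n_{\max}}\quad\text{on }\mathcal E. \tag{11}$$

As $v$ is bounded, $\mathbb E\|v-w^*\|^2\le C\Lambda^4/\nu_0$.

*Step 3: A stable bias statistic.* For a pair $(B,B')$, define

$$\phi(v)=v-w_B-\nabla^2L_{B'}(v)^{-1}\nabla L_B(v).$$

We construct a clipped version of $\phi$. Put $\eta=\sqrt{s/T}\le1$. For $T/s$ vectors or matrices $e_u$, let

$$\mathrm{mean}_\alpha(e_u)=\mathrm{clip}_{\alpha/\sqrt T}\Big(\frac sT\sum_u\mathrm{clip}_{\alpha/\sqrt s}\,e_u\Big).$$

This has norm at most $\alpha/\sqrt T$, and replacing one $e_u$ changes it by at most $4\eta\alpha/\sqrt T$.

Match each unit $u$ of $B$ with a distinct unit $u'$ of $B'$, and set

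$$g=\mathrm{mean}_{3a}\big(\nabla L_u(v)\big),\qquad E=\mathrm{mean}_{4Ma}\big(\nabla^2L_u(v)-\nabla^2L_{u'}(v)\big).$$

Let $G(x)=\nabla L_B(v+x)-\nabla L_B(v)$ and $\varrho(x)=G(x)-\nabla^2L_B(v)x$. Let $\bar x$ be the unique solution of $G(\bar x)=-g$. Define

$$\bar\phi=\nabla^2L_{B'}(v)^{-1}\big[E\bar x+\varrho(\bar x)\big]. \tag{12}$$

If nothing is clipped, then $\bar x=w_B-v$ and $\bar\phi=\phi(v)$. By Eqs. (10) and (11), this is the case on $\mathcal E$.

The following bounds hold for every dataset and every fixed $v$. The map $G$ is $\frac12$-strongly monotone and $G(0)=0$, so $\|\bar x\|\le6a/\sqrt T$. Also $\|\varrho(x)\|\le M\|x\|^2/2$ and $\|\nabla\varrho(x)\|\le M\|x\|$. Hence $\|\bar\phi\|\le CMa^2/T$. Replacing one unit changes

- $G(x)$ by at most $4\eta^2\|x\|$ and $g$ by at most $C\eta a/\sqrt T$, and hence $\bar x$ by at most $C\eta a/\sqrt T$;
- $\varrho(x)$ by at most $\eta^2M\|x\|^2$ and $E$ by at most $C\eta Ma/\sqrt T$;
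- the inverse Hessian in Eq. (12) by at most $C\eta^2$.

Thus $\bar\phi$ changes by at most $C\eta Ma^2/T$. Only one pair is affected, so the average of $\bar\phi$ over the $Q$ pairs has sensitivity at most $CMa^2/(J\sqrt{sT})$. Let $\hat b$ be this average plus Gaussian noise. Then $(v,\hat b)$ is $(\epsilon,\delta)$-differentially private. The added noise has second moment at most $C\Lambda^4M^2/(T\nu_0)$.

*Step 4: Accuracy of $\hat b$.* Since $B$ and $B'$ are independent and $\mathbb E\nabla L_B(w^*)=0$, we have $\mathbb E\phi(w^*)=b_T$. With $H'=\nabla^2L_{B'}(w^*)$,

$$\phi(w^*)=-r_B-H'^{-1}(H'-H)x_B .$$

By Lemma 1 and independence, its second moment is at most $CM^2/T^2$. Its average over the pairs therefore has variance at most $CM^2/(T\nu_0)$.

Let $\bar H$ be the mean Hessian of $L_B$ on the segment from $w^*$ to $v$, and let $H'_v=\nabla^2L_{B'}(v)$. Then

$$\phi(v)-\phi(w^*)=(H'_v)^{-1}(H'_v-\bar H)(v-w^*)-\big[(H'_v)^{-1}-H'^{-1}\big]\nabla L_B(w^*).$$

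On $\mathcal E$, this has norm at most $CMa\|v-w^*\|/\sqrt T$. The complement of $\mathcal E$ has probability at most $N^{-2}$, and there we use $\|\bar\phi\|+\|b_T\|\le CMa^2/T$. Altogether,

$$\mathbb E\|\hat b-b_T\|^2\le C\Lambda^5M^2/(T\nu_0). \tag{13}$$

*Step 5: The scheme.* Let $q=q(\mathbf n\oplus\nu_0)$, so that $q\le\nu_0$.

If $N_q<\nu_0$, release $v$ and leave it unchanged on deletion. This is a local scheme. The first term of $\mathcal R_0$ is at least $1/(3\nu_0)$, so Step 2 gives the required risk.

Otherwise $q\le n_{\max}\le\nu_0/2$, which forces $M^2<2q$. Let $T$ be the largest power of two with $N_T\ge\nu_0$. Since $N_s\ge Js\ge\nu_0$, we have $\max\{q,s\}\le T\le n_{\max}$. Run Algorithm 1 with these fixed levels and the offset $\hat b$.

The update is local as in Appendix A. The unlearned and retrained models share the term $\mathrm{Tel}_{q,T}(\mathcal D\setminus\mathcal U)$, and their offsets are computed from inputs that differ in at most one unit. This proves the certificate.

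For $t\le T$ we have $N_t\ge\nu_0\ge2n_{\max}$, so a request reduces $N_t$ by at most half. Lemma 2 and Eq. (13) bound the risk by

$$C\sum_{q\le t\le T}\frac q{tN_t}+\frac{C\Lambda^5q}{T\nu_0}.$$

The sum is at most $C\mathcal R_0$, because $t+\nu_0+N_t\le3N_t$ in this range. Since $N_{2T}<\nu_0$, the term $t=2T$ of $\mathcal R_0$ is at least $q/(6T\nu_0)$. The risk is therefore at most $C\Lambda^5\mathcal R_0$. □

### C. Proof of Theorem 3

Let $p=\lfloor d/2\rfloor\ge48\ln N$ and $p'=d-p$. Write $Q_\mu$ for the law of a sign vector with independent coordinates and mean $\mu$.

**Lemma 4.** *There are a set $\mathcal C\subset\{\pm1\}^p$ with pairwise Hamming distances at least $p/4$ and a function $\chi:\mathcal C\to\{\pm1\}$ of mean zero with the following property. If $\|\mu\|_\infty\le\frac12$ and $n\rho^2\le\frac1{32}$, then every function $F$ of $n$ samples satisfies*

$$\big|\mathbb E_{c}\big[\chi(c)\,\mathbb E_{Q^n_{\mu+\rho c}}F\big]\big|\le N^{-1}\|F\|_{L^2(Q_\mu^n)},$$

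*where $c$ is uniform on $\mathcal C$.*

*Proof.* Greedy packing and Hoeffding's inequality give such a set $\mathcal C$ of even size at least $e^{p/8}/2$. Pair its elements and give the two members of each pair opposite random signs. Averaging over these signs shows that some choice satisfies

$$\mathbb E_{c,c'}\,\chi(c)\chi(c')e^{\langle c,c'\rangle/16}\le e^{p/16}/|\mathcal C|\le N^{-2}. \tag{14}$$

Let $\mathcal L_c=dQ^n_{\mu+\rho c}/dQ^n_\mu$. Then

$$\mathbb E_{Q_\mu^n}\mathcal L_c\mathcal L_{c'}=\prod_h\Big(1+\frac{\rho^2c_hc'_h}{1-\mu_h^2}\Big)^n .$$

As a power series in the products $c_hc'_h$, this is dominated coefficientwise by $e^{\langle c,c'\rangle/16}$. Averaging any monomial against $\chi(c)\chi(c')$ gives a square, which is nonnegative. Eq. (14) thus implies $\|\mathbb E_c\chi(c)\mathcal L_c\|_{L^2(Q^n_\mu)}\le N^{-1}$. Cauchy–Schwarz finishes the proof. □

*Step 1: Scales.* Put $q=q(\mathbf n\oplus\nu)$, $t_k=64^kq$, and $\rho_k=(32t_k)^{-1/2}$. With $N_t$ referring to the original profile, let

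$$S=\sum_{k\ge0}\frac q{t_k(t_k+\nu+N_{t_k})},\qquad f_k=\frac q{t_k(t_k+\nu)} .$$

We have $t+\nu\mathbf 1[\nu\ge t]\ge(t+\nu)/2$. Comparing each power of two $t\in[t_k,t_{k+1})$ with $t_{k+1}$ then gives $\mathcal R(\mathbf n\oplus\nu)\le CS$.

Since $f_{k+1}\le f_k/64$, we have $S\le2f_0$. Let $k^*$ be the largest index with $f_{k^*}\ge S/4$. The terms of $S$ with $k>k^*$ sum to at most $2f_{k^*+1}<S/2$.

*Step 2: The loss.* Fix a smooth function $\psi$ equal to 1 on $[0,\frac1{16}]$ and to 0 on $[\frac14,\infty)$. For $\zeta=(\zeta_1,\zeta_2)\in\mathbb R^p\times\mathbb R^{p'}$, let $\varphi(\zeta)=\frac12\|\zeta_2\|^2\psi(\|\zeta\|^2)$. Its second and third derivatives have operator norm at most an absolute constant $C_1$.

A *node* of level $k\le k^*$ is a sequence $(c_0,\dots,c_k)$ of elements of $\mathcal C$. Its center is $o=(\sum_{i\le k}\rho_ic_i/\sqrt p,\,0)$. Its *ball* and *core* are the open balls about $o$ of radii $\rho_k/2$ and $\rho_k/4$.

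Sibling centers are at least $\rho_k$ apart. A child's ball lies within $3\rho_k/16$ of its parent's center, and hence inside the parent's core. The balls of any one level are therefore disjoint.

With $A=\sqrt q/(8C_1)$, define

$$\Psi(\zeta)=\tfrac12\|\zeta\|^2+A\sum_{\text{nodes}}\chi(c_k)\,\rho_k^3\,\varphi\Big(\frac{\zeta-o}{\rho_k}\Big).$$

Each summand is quadratic on its core and zero outside its ball. At any point, at most one summand therefore has a nonzero third derivative. It follows that

$$\|\nabla^3\Psi\|\le\sqrt q/8\le M/8,\qquad\|\nabla^2\Psi-I\|\le AC_1\sum_k\rho_k\le\tfrac12 .$$

Records are $z=(x/\sqrt p,\,y/\sqrt{p'})$ with sign vectors $x$ and $y$. The loss is

$$l(w,z)=\Psi^*(w)-\langle z,w\rangle,$$

where $\Psi^*$ is the convex conjugate. Its Hessian $(\nabla^2\Psi)^{-1}\circ\nabla\Psi^*$ lies between $\frac23I$ and $2I$ and has Lipschitz constant at most $4\cdot\frac M8\cdot2=M$. Since $\nabla\Psi(0)=0$, we have $\|\nabla l(0,z)\|=\sqrt2$. Assumptions 1–3 hold, and $w^*=\nabla\Psi(\mathbb Ez)$.

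*Step 3: The prior.* Draw $\mathbf c=(c_0,\dots,c_{k^*})$ uniformly. Put $r=\rho_{k^*}/8$, and draw the coordinates of $\theta\in[-r,r]^{p'}$ independently with density $r^{-1}\cos^2(\pi\theta_h/2r)$. This density vanishes at the endpoints and has Fisher information $\pi^2/r^2$.

Given $(\mathbf c,\theta)$, each record has independent parts $x\sim Q_{\sum_k\rho_kc_k}$ and $y\sim Q_\theta$. Here $\sum_k\rho_k<1/2$. The mean of $z$ lies in the core of every prefix of $\mathbf c$. The last $p'$ coordinates of $w^*$ are therefore

$$(1+\kappa)\,\theta/\sqrt{p'},\qquad\text{where }\kappa=A\sum_{k\le k^*}\rho_k\chi(c_k).$$

*Step 4: Accuracy forces correlation.* Fix a local scheme of finite risk $R$. Let $e$ be the last $p'$ coordinates of $w-w^*$. For record $i$, define $\xi_i\in\mathbb R^{p'}$ and $a_i$ by

$$\xi_{ih}=\frac{y_{ih}-\theta_h}{\sqrt{p'}(1-\theta_h^2)},\qquad a_i(\mathbf c)=\mathbb E[\langle e,\xi_i\rangle\mid\mathbf c].$$

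Given $(\mathbf c,\theta)$, the $\xi_{ih}$ are independent and centered, with variance at most $2/p'$. Also $\|\xi_i\|\le2$.

Differentiating the likelihood, which is a polynomial in $\theta$, gives

$$\sum_ia_i=1+\kappa+\frac1{\sqrt{p'}}\sum_h\mathbb E_\theta\,\partial_{\theta_h}\mathbb E[e_h\mid\mathbf c,\theta].$$

Integration by parts against the prior and Cauchy–Schwarz bound the last term in absolute value by $\pi\sqrt R/r$.

Conditionally on $\mathbf c$, Bessel's inequality gives $\sum_i(\mathbb Ee_h\xi_{ih})^2\le(2/p')\mathbb Ee_h^2$ for each $h$. Since $a_i^2\le p'\sum_h(\mathbb Ee_h\xi_{ih})^2$, we obtain $\sum_ia_i^2\le2R$.

Set $\alpha_{ik}=\mathbb E[a_i\chi(c_k)]$ and $\beta_k=(\sum_i\alpha_{ik}^2)^{1/2}$. The signs $\chi(c_k)$ are centered and orthonormal, so

$$\sum_i\alpha_{ik}\ge A\rho_k-\pi\sqrt R/r,\qquad\sum_{k\le k^*}\beta_k^2\le2R. \tag{15}$$

*Step 5: Small clients contribute little correlation.* Let $\mathcal U$ be a request from a client $j$ with $n_j<t_k$, and put $\Xi=\sum_{i\in\mathcal U}\xi_i$. Form $\mathcal D'$ by redrawing $y_i$ for $i\in\mathcal U$, and run the scheme on it with the same coins. Let $\tilde e$ be the last $p'$ coordinates of $\tilde w_{\mathcal U}-w^*$. Primes denote quantities computed from $\mathcal D'$.

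Given $(\mathbf c,\theta)$, both $e'$ and $\tilde e'$ are independent of $\Xi$. Therefore

$$\sum_{i\in\mathcal U}a_i=\mathbb E[F\mid\mathbf c]+\mathbb E[Y\mid\mathbf c],\qquad F=\langle e-\tilde e-e'+\tilde e',\Xi\rangle,\quad Y=\langle\tilde e,\Xi\rangle .$$

We bound $F$ by locality. In $e-\tilde e-e'+\tilde e'$, both $w^*$ and $\Gamma$ cancel. What remains is the last $p'$ coordinates of $\Delta_{\mathcal U}(\mathcal D'_j,\omega)-\Delta_{\mathcal U}(\mathcal D_j,\omega)$.

Fix $\theta$ and all $c_i$ with $i\ne k$, and average $F$ over the $y$'s and the coins. The result is a function of the $n_j$ vectors $x$ held by client $j$, and this function does not depend on $c_k$. The risk bound holds for every distribution, including the one with $x\sim Q_\mu$ for $\mu=\sum_{i\ne k}\rho_ic_i$. Under that distribution, $\|F\|_2\le8|\mathcal U|\sqrt R$. Lemma 4 now gives

$$|\mathbb E[\chi(c_k)F]|\le8|\mathcal U|\sqrt R/N. \tag{16}$$

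We bound $Y$ by the certificate. Condition on $\mathbf c$ and put $Y'=\langle\tilde e',\Xi\rangle$. Then

$$\mathbb EY'=0,\qquad\|Y'\|_2\le2\sqrt{R|\mathcal U|/d},\qquad\|Y\|_2,\|Y'\|_2\le2|\mathcal U|\sqrt R .$$

Both unlearned models are certified against $\mathscr A(\mathcal D\setminus\mathcal U)$. Hence $Y\approx_{2\epsilon,4\delta}Y'$, first given $(\theta,\mathcal D,\mathcal D')$ and then after averaging. Integrating tail probabilities and using $\int_0^\infty\min\{4\delta,\sigma^2/\tau^2\}\,d\tau=4\sigma\sqrt\delta$ gives

$$\mathbb EY_+\le e^{2\epsilon}\mathbb EY'_++4\sqrt\delta\|Y\|_2,\qquad\mathbb EY_-\ge e^{-2\epsilon}\mathbb EY'_--4\sqrt\delta\|Y'\|_2 .$$

The same inequalities hold with the signs exchanged. Since $\mathbb EY'_+=\mathbb EY'_-\le\frac12\|Y'\|_2$, $\sinh2\epsilon\le4\epsilon$, and $\delta\le N^{-2}$,

$$|\mathbb E[Y\mid\mathbf c]|\le8\epsilon\sqrt{R|\mathcal U|/d}+16|\mathcal U|\sqrt R/N. \tag{17}$$

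Every unit is a disjoint union of at most two requests. By Eqs. (16) and (17), a unit $u$ at a client with fewer than $t_k$ records satisfies

$$\sum_{i\in u}\alpha_{ik}\le16\epsilon\sqrt{Rm_u/d}+24m_u\sqrt R/N. \tag{18}$$

*Step 6: Summing over scales.* Let $V$ attain the minimum in Eq. (4), and split $\sum_i\alpha_{ik}$ into three parts.

- Records at clients of size at least $t_k$ contribute at most $\sqrt{N_{t_k}}\,\beta_k$, by Cauchy–Schwarz.
- The remaining units in $V$ are bounded by Eq. (18).
- The remaining units outside $V$ contribute at most $(2R\sum_{u\notin V}m_u)^{1/2}$, by Cauchy–Schwarz and Eq. (15).

Since $1/r\le C\sqrt{t_{k^*}}$, Eq. (15) yields, for an absolute constant $C_2$ and every $k\le k^*$,

$$A\rho_k\le\sqrt{N_{t_k}}\,\beta_k+C_2\sqrt{R(\nu+t_{k^*})}. \tag{19}$$

Recall that $(A\rho_k)^2$ is an absolute constant times $q/t_k$. If the last term of Eq. (19) exceeds $A\rho_{k^*}/2$, then $R\ge f_{k^*}/C\ge S/(4C)$. Otherwise $N_{t_k}\beta_k^2\ge q/(Ct_k)$ for all $k\le k^*$, and

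$$2R\ge\sum_{k\le k^*}\beta_k^2\ge\frac1C\sum_{k\le k^*}\frac q{t_k(t_k+\nu+N_{t_k})}\ge\frac S{2C}.$$

In both cases, Step 1 gives $R\ge\mathcal R(\mathbf n\oplus\nu)/C$. □
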